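# Gaps and clusters of resonances in chaotic systems with broken time-reversal invariance: two elliptic laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the determinantal process that describes, in the large-matrix limit, the $S$-matrix poles of a chaotic system with broken time-reversal invariance. The channel transmission coefficients are fixed and have a finite sum. We find both tails of the number of resonances with positions in an interval of $L$ mean spacings. To leading order they depend only on the largest transmission coefficient $T$. A long interval is empty with probability $\exp[-D(T)L^2+O(L\ln L)]$. Here $D$ is an explicit combination of elliptic integrals, which decreases from Dyson's value $\pi^2/8$ to exactly $1$ at perfect coupling. Given such a gap, of order $L$ resonances acquire widths of order $L$ and line up along its two ends. For fixed $L$ and large $n$, the logarithm of the probability of $n$ resonances is asymptotic to an explicit multiple of $-n^2$ if $T<1$, and to $-(2\sqrt2\,\pi/3)n^{3/2}$ if $T=1$.

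---

When a chaotic cavity is coupled to the outside, each level turns into a resonance, a pole $E_j-i\Gamma_j/2$ of the scattering matrix. In the random matrix approach [1,2] the poles are the eigenvalues of a Hermitian random matrix with a dissipative term added. The random matrix is taken from the Gaussian Unitary Ensemble if time-reversal invariance is broken, and each channel $l$ enters through its transmission coefficient $0<T_l\le1$.

Fyodorov, Titov and Sommers [3] conjectured an explicit kernel for the local statistics of these poles. Fyodorov and Khoruzhenko [4] then derived it for finitely many channels. Ref. [3] also considers the number $\mathcal N_L$ of poles, of any width, whose positions fall in an interval of $L$ mean spacings. It finds that opening one channel raises the variance of $\mathcal N_L$ by a bounded amount, except at perfect coupling, where the excess is logarithmic.

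The variance describes typical fluctuations. But a resonance, unlike a level, can avoid its neighbours by becoming broad, and this should matter most for rare configurations. We therefore ask how opening the system changes the probability of a long gap, and that of a dense cluster.

The closest results known to us are the following. (i) For a closed system, $\ln\mathrm{Prob}(\mathcal N_L=0)\sim-\pi^2L^2/8$, as predicted by Dyson [5] and proved by Widom [6]. The probability of at least $n$ levels in a fixed interval is $\exp[-n^2\ln n+O(n^2)]$ [7]. (ii) If the dissipative term is replaced by a weak Gaussian anti-Hermitian matrix, the gaps between real parts are described by an integro-differential Painlevé equation [8]. (iii) Hole probabilities of planar Coulomb gases have been computed by potential theory [9]. (iv) For resonance spacings there is a surmise based on a two-level model [10]. We know of no asymptotic formula for either of our two probabilities in the scattering problem.

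To state the result, measure energies from a point in the bulk, in units in which the mean spacing is $\pi$. Reflect the poles to points $z_j=x_j+iy_j$ of the upper half-plane. There may be finitely many channels, or countably many with $\sum_lT_l<\infty$. Put
$$g_l=\frac2{T_l}-1,\qquad F(u)=\prod_l\Big(1+\frac u{g_l}\Big).$$
Let $p(y)$ be the density of $\sum_l\xi_l/(2g_l)$, where the $\xi_l$ are independent standard exponential variables, so that $\int p(y)e^{-2uy}dy=1/F(u)$. Up to a phase, the kernel of [3] is
$$\mathcal K(z,z')=\sqrt{p(y)p(y')}\int_{-1}^1\frac{du}{2\pi}\,F(u)\,e^{iu(z-\bar z')}.\tag{1}$$
All our statements concern the determinantal process with this kernel, so the large-matrix limit has already been taken. The count $\mathcal N_L$ is the number of points with $|x|<s$, where $s=\pi L/2$.

Let $T=\max_lT_l$, and let $r$ be the number of channels attaining it. Set
$$g=\frac2T-1,\qquad a=g-1,\qquad b=g+1,\qquad k=\frac ab=1-T.$$
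We write $\mathbf K,\mathbf E$ for the complete elliptic integrals of modulus $k$, and $\mathbf K',\mathbf E'$ for those of modulus $k'=\sqrt{1-k^2}$. At $k=0$ the product $k\mathbf K'$ means $0$. Constants $c,C$ and error terms may depend on the $T_l$, which are fixed.

**Theorem.** *(a) As $L\to\infty$,*
$$\ln\mathrm{Prob}(\mathcal N_L=0)=-D(T)L^2+O(L\ln L),\qquad D(T)=\frac{\mathbf E'^2-k^2\mathbf K'^2}{T^2}.\tag{2}$$

*(b) Conditionally on $\mathcal N_L=0$, the measures $L^{-1}\sum_j\delta_{z_j/s}$ converge in probability as $L\to\infty$, vaguely on the open half-plane $y>0$. The limit is deterministic and has positive density on two vertical walls $x=\pm1$, $0<y<h$. It vanishes elsewhere, and its total mass is*
$$\frac{2(\mathbf E'-k\mathbf K')}{\pi T}.\tag{3}$$
*The height $h$ is finite if $T<1$ and infinite if $T=1$.*

*(c) For fixed $L>0$ and $n\to\infty$,*
$$\ln\mathrm{Prob}(\mathcal N_L=n)\sim\begin{cases}-\pi\,(\mathbf K/\mathbf K')\,n^2,&T<1,\\[3pt]-\dfrac{2\sqrt2\,\pi}{3}\,n^{3/2},&T=1.\end{cases}\tag{4}$$

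We first compare these formulas with the closed system. For small $T$ one has $D=\frac{\pi^2}8(1-T^2/32+\dots)$, so Dyson's constant is recovered. The mass (3) is then about $T/4$, so the walls are present at any nonzero coupling. The coefficient $\pi\mathbf K/\mathbf K'$ grows like $\ln(8/T)$, in keeping with the $n^2\ln n$ law. At the opposite extreme $D(1)=1$, and the walls hold about $2L/\pi$ resonances.

The proofs start from an operator description. The kernel (1) is the orthogonal projection onto $\sqrt p\,\mathcal H$, where $\mathcal H$ consists of the entire functions
$$f(z)=\int_{-1}^1\hat f(u)e^{iuz}\frac{du}{\sqrt{2\pi}},\qquad \|f\|^2=\int_{y>0}|f|^2p\,d^2z=\int_{-1}^1\frac{|\hat f|^2}{F}\,du<\infty .$$
Let $w\ge0$ be bounded, with $w-1$ supported in a vertical strip. The standard formula for determinantal processes [11] says that $\langle\prod_jw(z_j)\rangle$ is the Fredholm determinant of the operator on $\mathcal H$ with quadratic form $\int|f|^2wp\,d^2z$.

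In particular, $\langle t^{\mathcal N_L}\rangle=\det(1+(t-1)B)$, where $B$ has the form $\int_{|x|<s}|f|^2p\,d^2z$. Acting on $\hat f/\sqrt F\in L^2(-1,1)$, it has the kernel
$$B(u,v)=\frac{\sin s(u-v)}{\pi(u-v)}\prod_l\frac{2\sqrt{(g_l+u)(g_l+v)}}{2g_l+u+v}.\tag{5}$$
Thus $\mathrm{Tr}\,B=L$, and $\mathrm{Tr}(B-B^2)$ reproduces the number variance of [3]. The form of $1-B$ is
$$\|f\|_{\rm out}^2=\int_{|x|\ge s}|f|^2p\,d^2z .$$
By analyticity, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $B$ are less than $1$.

The best coupled channels control the tail of $p$. If $\xi$ is the contribution of the other channels to $\sum_l\xi_l/(2g_l)$, then
$$p(y)=\mathrm{const}\cdot e^{-2gy}\big\langle(y-\xi)^{r-1}e^{2g\xi}\,1_{\xi<y}\big\rangle .$$
Since $\langle e^{2g\xi}\rangle<\infty$ and $\mathrm{Prob}(\xi<1/2)>0$, we have
$$p(y)\le Cy^{r-1}e^{-2gy}\quad(y>0),\qquad p(y)\ge c\,y^{r-1}e^{-2gy}\quad(y\ge1).\tag{6}$$

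Following Dyson's Coulomb fluid idea [5], we next solve the electrostatic problem behind (2). For a signed measure $\nu$ write
$$U^\nu(z)=-\int\ln|z-z'|\,d\nu(z'),\qquad I(\nu)=\int U^\nu d\nu .$$
Let $\rho$ be the measure $dx/\pi$ on $[-1,1]$. This charge must be moved to the set $\mathcal A=\{|x|\ge1,\ y\ge0\}$, and lifting a unit of it to height $y$ costs $2ay$.

**Lemma.** *There is a positive measure $\sigma$ on $\mathcal A$, of mass $2/\pi$, with $\int(y+\ln(1+|z|))\,d\sigma<\infty$, such that $U=U^{\sigma-\rho}$ is bounded and continuous and*
$$U+ay\ge0\ \text{ on }\mathcal A,\qquad U+ay=0\ \text{ on }\operatorname{supp}\sigma,\tag{7}$$
$$W:=I(\sigma-\rho)+2a\int y\,d\sigma=\frac{b^2}{\pi^2}\big(\mathbf E'^2-k^2\mathbf K'^2\big).\tag{8}$$
*The restriction of $\frac\pi2\sigma$ to $y>0$ has the support and mass described in (b).*

Suppose first that $a>0$. In the first quadrant of an auxiliary variable $\omega$, let $R(\omega)=\sqrt{(a^2-\omega^2)(b^2-\omega^2)}$, taken positive on the imaginary axis. Define $z(\omega)$ by $z(\infty)=1$ and
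$$z'(\omega)=\frac1{R(\omega)}\Big[\frac{Pa^2}{a^2-\omega^2}-\frac{Qb^2}{b^2-\omega^2}\Big],\qquad P=\frac{2b}\pi(\mathbf K'-\mathbf E'),\quad Q=\frac{2b}\pi(\mathbf E'-k^2\mathbf K').\tag{9}$$
Equivalently, $z'=\mathcal D(1/R)$, where $\mathcal D=Qb\,\partial_b-Pa\,\partial_a$.

We have $\int_0^{i\infty}d\omega/R=i\mathbf K'/b$, and $\mathrm{Re}\int_0^\omega d\omega/R=\mathbf K/b$ for $a<\omega<b$. The formulas for the derivatives of $\mathbf K$ and $\mathbf K'$ give
$$\mathcal D\frac{\mathbf K'}b=\frac{P(\mathbf E'-k^2\mathbf K')-Q(\mathbf K'-\mathbf E')}{bk'^2}=0,$$
$$\mathcal D\frac{\mathbf K}b=-\frac{P(\mathbf E-k'^2\mathbf K)+Q\mathbf E}{bk'^2}=-\frac2\pi(\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K')=-1,$$
where the last step is Legendre's relation. Hence $z(0)=1$, and $\mathrm{Re}\,z=0$ on $(a,b)$.

The function $R^3z'$ is a real linear function of $\omega^2$. It is positive at $0$, because
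$$P-Q=\frac{2bk'^2}\pi\int_0^{\pi/2}\frac{\sin^2\theta-\cos^2\theta}{\sqrt{1-k'^2\sin^2\theta}}\,d\theta>0 .$$
Since $z(0)=z(i\infty)$, it changes sign once on the imaginary axis. The boundary of the quadrant is therefore mapped as follows:

- As $\omega$ runs over $(0,a)$, $z$ runs from $1$ to $+\infty$.
- Over $(a,b)$, it runs down the whole imaginary axis.
- Over $(b,\infty)$, it returns from $+\infty$ to $1$.
- Along the imaginary $\omega$-axis, it climbs from $1$ to some point $1+ih$ and comes back.

Near $a$ and $b$ we have $z^2\sim P^2a^2/R^2$ and $z^2\sim Q^2b^2/R^2$, respectively. By the argument principle, $z$ is the Schwarz–Christoffel map of the quadrant onto the right half-plane slit along $[1,\infty)$ and $[1,1+ih]$. Its inverse is real on both axes near infinity, and so has the expansions
$$\omega=a-\frac{A_+}{z^2}+O(z^{-4})\quad(y>0),\qquad \omega=b+\frac{A_-}{z^2}+O(z^{-4})\quad(y<0),\tag{10}$$
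$$A_+=\frac{aP^2}{2(b^2-a^2)},\qquad A_-=\frac{bQ^2}{2(b^2-a^2)}.$$

Put $\Psi=\mathrm{Im}\int_1^z\omega\,dz$, so that $\Psi_y+i\Psi_x=\omega$. The only singularity, $\omega=O(|z-1|^{-1/3})$ at the outer corner, is integrable and creates no point charge. The differential $\omega\,dz$ is real along the slits, so $\Psi=0$ there. Also $\Psi_x=0$ at $x=0$. Reflection in $x$ thus gives a continuous function on the plane that is harmonic off the slits.

Define $U=\Psi-ay$ for $y\ge0$ and $U=\Psi-by$ for $y\le0$. As $b-a=2$, we get $-\Delta U/2\pi=\sigma-\rho$, where $\sigma$ is symmetric in $x$ and has, for $x>0$, the densities
$$\frac{\omega_{\rm below}-\omega_{\rm above}-2}{2\pi}\ \text{ on the ray},\qquad \frac{\mathrm{Im}\,\omega_{\rm left}-\mathrm{Im}\,\omega_{\rm right}}{2\pi}\ \text{ on the wall}.\tag{11}$$
Both are positive by the boundary correspondence, and the first is $O(x^{-2})$. By (10), $U=-A_\pm|y|/|z|^2+O(|z|^{-3})$. The difference $U-U^{\sigma-\rho}$ is harmonic of at most logarithmic growth, hence constant. Since $U\to0$, the charge $\sigma-\rho$ is neutral and the constant is zero. Property (7) holds because $\Psi$ vanishes on the slits and $\Psi_y=\mathrm{Re}\,\omega\ge0$.

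To find $W$, represent $U$ in each half-plane as the Poisson integral of its boundary values, adding in the upper one the Green potential of the walls. Comparison at $z\to\pm i\infty$ gives
$$A_-=-\int U\,d\rho,\qquad A_+=A_--2\int y\,d\sigma .$$
With (7) this yields
$$W=A_-+a\int y\,d\sigma=\frac{bA_--aA_+}2=\frac{b^2Q^2-a^2P^2}{4(b^2-a^2)} .$$
Formula (8) follows from $bQ\mp aP=\frac{2b^2}\pi(1\pm k)(\mathbf E'\mp k\mathbf K')$. By (11), the two walls together carry the mass
$$\frac1\pi\int_0^\infty\mathrm{Im}\,z(it)\,dt=-\frac1\pi\int_0^\infty t\,\mathcal D\frac1{R(it)}\,dt=\frac1\pi\mathcal D\ln(a+b)=\frac{2b}{\pi^2}(\mathbf E'-k\mathbf K'),$$
which gives (3).

If $a=0$, omit the first term in (9), so that $b=2$ and $Q=4/\pi$. Now $z'\sim-2i/(\pi\omega)$ at $\omega=0$. The imaginary $\omega$-axis maps onto the entire half-line $x=1$, $y>0$, and $(0,b)$ again maps onto $x=0$. The image of the quadrant is $\{x>0\}\setminus\mathcal A$. Set $\omega=0$ and $\Psi=0$ inside $\mathcal A$ and repeat the argument. The wall density decays like $e^{-\pi y/2}$, the walls carry the mass $Q/\pi$, and $W=A_-=4/\pi^2$. This proves the Lemma.

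The energy $I$ is nonnegative on neutral measures of finite energy with a logarithmic moment [12]. Hence (7) implies that $\sigma$ minimizes the functional in (8) among measures of mass $2/\pi$ on $\mathcal A$. In particular $W$ increases with $a$. Since $s^2W=D(T)L^2$, the function $D$ decreases with $T$.

We now connect this problem with $\mathrm{Prob}(\mathcal N_L=0)=\det(1-B)$. Let $\sigma_s$ and $\rho_s$ be the dilations of $\sigma$ and $\rho$ by $s$, with masses multiplied by $s$. The potential of $\sigma_s-\rho_s$ is $U_s(z)=sU(z/s)$.

Both bounds use nodes $\tau_m=\pi m+i\theta$, with $\theta$ fixed and $|\pi m|\le s+O(1)$. A bounded number of them may be omitted, so their number is $n=L+O(1)$. Uniformly in $z$,
$$\sum_m\ln\max(1,|z-\tau_m|)=-U^{\rho_s}(z)+O(\ln(s+|z|)).\tag{12}$$
Indeed, the summand has at most two intervals of monotonicity in $m$, so the sum can be replaced by an integral. Removing $\theta$ and the maximum changes that integral by $O(\ln s)$. For points $z_1,\dots,z_n$, Cauchy's determinant formula gives
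$$\Big|\det\frac1{z_j-\tau_m}\Big|^2\prod_je^{-2ay_j}=e^{-\Phi},$$
$$\Phi=-\sum_{j\ne m}\ln|z_j-z_m|-\sum_{j\ne m}\ln|\tau_j-\tau_m|+2\sum_{j,m}\ln|z_j-\tau_m|+2a\sum_jy_j .$$

For the upper bound in (a), take $\tau_m=\pi m$ with $|\pi m|\le s-2$, omitting $m=0,\dots,r$. Let $\mathcal H_0$ be spanned by
$$f_m(z)=\frac{\sin z}{(z-\tau_m)\,q(z)},\qquad q(z)=\prod_{j=0}^r(z-\pi j).$$
These functions lie in $\mathcal H$ by (6) and the Paley–Wiener theorem.

Fischer's inequality [13] bounds the determinant of a positive operator by the product of the determinants of its compressions to a subspace and to its orthogonal complement. Since $1-B\le1$, it follows that $\det(1-B)$ is at most the Gram determinant of the $f_m$ in $\|\cdot\|_{\rm out}$, divided by their Gram determinant in $\|\cdot\|$.

By the sampling theorem, $\|f\|^2\ge c\sum_{m\in\mathbb Z}|f(\pi m)|^2$. The denominator is therefore at least $\prod_mc|q(\tau_m)|^{-2}=e^{-O(s\ln s)}$. By Andréief's identity, the numerator is
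$$\frac1{n!}\int_{|x_j|\ge s}|\det f_m(z_j)|^2\prod_jp(y_j)\,d^2z_j\le C^n\sup_{z_j\in s\mathcal A}e^{-\Phi}.\tag{13}$$
Here we used $|\sin z|^2p\le Cy^{r-1}e^{-2ay}$ and $\int_{s\mathcal A}y^{r-1}|q|^{-2}d^2z\le C$.

To bound $\Phi$ we use Onsager's device of smearing the charges. Spread a unit charge uniformly on the unit circle about each $z_j+i$, and call the sum $\tilde\sigma$. Define $\tilde\rho$ likewise from the points $\tau_m+i$. Each circle has zero self-energy. The mutual energy of two circles is at most that of their centres, with equality at distances of at least $2$. Since $|z_j-\tau_m|\ge2$,
$$\Phi\ge I(\tilde\sigma-\tilde\rho)+2a\int y\,d\tilde\sigma-2an .$$
Put $s'=s-1$ and $\nu=\tilde\sigma-\tilde\rho-(\sigma_{s'}-\rho_{s'})$. The first two terms on the right add up to
$$s'^2W+I(\nu)+2\int(U_{s'}+ay)\,d(\tilde\sigma-\sigma_{s'})-2\int U_{s'}\,d(\tilde\rho-\rho_{s'}).$$
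The first integral is nonnegative by (7), since $\tilde\sigma$ is supported in $s'\mathcal A$. The second equals $\int(U^{\tilde\rho}-U^{\rho_{s'}})\,d(\sigma_{s'}-\rho_{s'})$, which is $O(s\ln s)$ by (12). Thus
$$\Phi\ge s^2W+I(\nu)-O(s\ln s).\tag{14}$$
The measure $\nu$ is neutral, so $I(\nu)\ge0$. This proves the upper bound in (2).

For the lower bound, take $\tau_m=\pi m+2i$ for all $m\in\mathbb Z$. Call the $n$ nodes with $|\pi m|\le s+2$ inner, and use only these in $\Phi$. Draw $z_1-3i,\dots,z_n-3i$ independently from $\sigma_{s+3}$, normalized to mass one. By (12), and a second Riemann sum for the interaction of the nodes, the mean of $\Phi$ is
$$I(\sigma_{s+3}-\rho_{s+3})+2a\int y\,d\sigma_{s+3}+O(s\ln s).$$
We can therefore fix points with $|x_j|\ge s+3$, $y_j\ge3$ and $\Phi\le s^2W+O(s\ln s)$.

Each $f\in\mathcal H$ is determined by its samples $\mathbf f=(f(\tau_m))\in\ell^2(\mathbb Z)$:
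$$f(z)=\sum_mf(\tau_m)\frac{\sin(z-\tau_m)}{z-\tau_m},\qquad |f(z)|\le Ce^y|\mathbf f|\quad(y\ge0),\qquad \int_{\mathbb R}|f|^2dx\le C|\mathbf f|^2 .$$
Let $X$ be the operator on $\ell^2$ that keeps the outer coordinates and replaces the inner ones by the $n$ numbers $e^{-gy_j}f(z_j)$, computed from this series. It is block triangular, and $|\sin(z_j-2i)|\ge ce^{y_j}$. Hence
$$\|X\|^2\le Cn,\qquad |\det X|^2\ge c^ne^{-\Phi},\qquad |X\mathbf f|^2\le Cn\|f\|_{\rm out}^2 .\tag{15}$$
The last estimate follows from (6) and the mean value inequality on unit discs about the $z_j$ and the outer nodes. All these discs lie in $\{|x|\ge s,\ y\ge1\}$.

At perfect coupling the samples do not control $\|f\|$, because $F(-1)=0$. To cover this case too, split $f=f_1+f_2$, where $f_1$ contains the frequencies in $[-1,-1+\pi/(4s)]$. The compression of $B$ to this band has trace $1/4$, and $F\ge cs^{-r}$ outside it. Therefore
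$$(Bf,f)\le2(Bf_1,f_1)+2\|f_2\|^2\le\tfrac12\|f\|^2+Cs^r|\mathbf f|^2,$$
and so
$$\|f\|^2\le2\|f\|_{\rm out}^2+Cs^r|\mathbf f|^2.\tag{16}$$

Let $\kappa_1\le\kappa_2\le\dots\le1$ be the eigenvalues of $X^*X$ below $1$, followed by ones. Since $X^*X-1$ has rank at most $2n$, (15) gives
$$\prod_j\kappa_j\ge|\det X|^2\,\|X\|^{-4n}\ge e^{-s^2W-O(s\ln s)} .$$
The inequality $|X\mathbf f|^2\ge\kappa_j|\mathbf f|^2$ holds on a subspace of $\mathcal H$ of codimension at most $j-1$. By (15), (16) and the minimax principle,
$$1-\lambda_j\ge c\,s^{-r-1}\kappa_j .$$
We use this for $j\le2L$. For $j>2L$ the identity $\mathrm{Tr}\,B=L$ gives $\lambda_j\le1/2$, so the product of the remaining factors $1-\lambda_j$ is at least $e^{-2L}$. Altogether $\det(1-B)\ge e^{-s^2W-O(s\ln s)}$, and (a) is proved.

The same estimates locate the expelled resonances. Let $\varphi$ be real, smooth and compactly supported in $y>0$, and let $|\epsilon|\le1$. Let $Y$ be the operator on $\mathcal H$ associated with the weight $w=1_{|x|\ge s}\exp[\epsilon s\varphi(z/s)]$.

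Choose concentric discs $\mathcal O\Subset\mathcal O'\Subset\{y>0\}$ with $\operatorname{supp}\varphi\subset\mathcal O$. Then $Y\le1+e^{C|\epsilon|s}B'$, where $B'$ has the form $\int_{s\mathcal O}|f|^2p\,d^2z$. By (6), $|f|^2p$ is comparable on $s\mathcal O'$ to $s^{r-1}|e^{igz}f|^2$. Apply the minimax principle to functions vanishing to order $j$ at the centre. It shows that the eigenvalues of $B'$ are at most $C\vartheta^j$, with $\vartheta<1$ independent of $s$. Hence the compression of $Y$ to $\mathcal H_0^\perp$ has determinant at most
$$\prod_j\big(1+Ce^{C|\epsilon|s}\vartheta^j\big)\le e^{C(1+\epsilon^2s^2)} .$$

The compression to $\mathcal H_0$ is bounded as in (13), with $\epsilon s\sum_{j\le n}\varphi(z_j/s)$ added to $-\Phi$. For large $s$, the function $\varphi(z/s)$ vanishes on the supports of $\tilde\rho$ and $\rho_{s'}$. Therefore
$$\sum_{j\le n}\varphi(z_j/s)=s\int\varphi\,d\sigma+\int\varphi(z/s)\,d\nu+O(1).$$
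The last integral is at most $C\sqrt{I(\nu)}$ in modulus, by the Cauchy–Schwarz inequality and the scale invariance of the Dirichlet integral. We insert (14), maximize over $I(\nu)\ge0$, and apply Fischer's inequality to $Y$. Dividing by the gap probability (2) gives
$$\Big\langle\exp\Big[\epsilon s\Big(\sum_j\varphi(z_j/s)-s\int\varphi\,d\sigma\Big)\Big]\ \Big|\ \mathcal N_L=0\Big\rangle\le e^{C(\epsilon^2s^2+s\ln s)},$$
where the sum now runs over all resonances. Markov's inequality with $\epsilon=\pm\sqrt{(\ln s)/s}$ proves (b). The limit is $\frac\pi2\sigma$ restricted to $y>0$.

Let us turn to clusters, keeping $L$ fixed. The count $\mathcal N_L$ is a sum of independent Bernoulli variables with means $\lambda_j$. Hence
$$\det(1-B)\,S_n\le\mathrm{Prob}(\mathcal N_L=n)\le S_n,\qquad S_n=\frac1{n!}\int_{[-1,1]^n}\det B(u_j,u_m)\,d^nu,$$
where $S_n$ is the $n$th elementary symmetric function of the $\lambda_j$. Put $\omega_j=g+u_j\in[a,b]$ and
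$$\Pi(\omega)=\prod_{j<m}\Big(\frac{\omega_j-\omega_m}{\omega_j+\omega_m}\Big)^2=\det\frac{2\sqrt{\omega_j\omega_m}}{\omega_j+\omega_m}.$$

Oppenheim's inequality [13] states that the entrywise product of positive semidefinite matrices $M,M'$ has determinant at least $\det M\prod_jM'_{jj}$. Every factor in (5) is a positive semidefinite kernel. Taking for $M$ the factor of one best coupled channel, we get
$$\det B(u_j,u_m)\ge(s/\pi)^n\,\Pi(\omega).\tag{17}$$

For the opposite bound, note that $B(u_j,u_m)$ is the Gram matrix of the functions $\psi_u(z)=\sqrt{F(u)/2\pi}\,e^{iuz}$ in $L^2(\{|x|<s\},\,p\,d^2z)$. They depend holomorphically on $u$ for $\mathrm{Re}\,\omega>0$, and
$$\|\psi_u\|^2=\frac{|F(u)|}{F(\mathrm{Re}\,u)}\;\frac{\sinh(2s\,\mathrm{Im}\,u)}{2\pi\,\mathrm{Im}\,u}.$$
Fix $\gamma>1$ and $\Lambda>b$. This expression is bounded by a constant $C$ on the sector $|\arg\omega|<\pi/(2\gamma)$, $|\omega|<\Lambda$. The function
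$$\chi(\omega)=\frac{(\omega/\Lambda)^\gamma}{1-(\omega/\Lambda)^{2\gamma}}$$
maps the sector conformally onto the right half-plane and increases on $(0,\Lambda)$. Write $\chi_j=\chi(\omega_j)$.

Let $e$ be a unit vector orthogonal to $\psi_{u_1},\dots,\psi_{u_{j-1}}$. Then $(\psi_u,e)$ is bounded and holomorphic on the sector and vanishes at $u_1,\dots,u_{j-1}$. The Schwarz lemma gives
$$|(\psi_{u_j},e)|^2\le C\prod_{m<j}\Big(\frac{\chi_j-\chi_m}{\chi_j+\chi_m}\Big)^2 .$$
A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. Therefore
$$\det B(u_j,u_m)\le C^n\,\Pi(\chi).\tag{18}$$

For an interval $J$ define $Z_n(J,\beta)=\int_{J^n}\Pi(x)\prod_jx_j^{\beta-1}dx_j$. Since $d\omega\le C\chi^{1/\gamma-1}d\chi$ on $(0,b]$, the bounds (17) and (18) give
$$c^nZ_n([a,b],1)\le n!\,S_n\le C^nZ_n([\chi(a),\chi(b)],1/\gamma).\tag{19}$$

Suppose $T<1$, so that $a>0$. Then $-n^{-2}\ln Z_n(J,\beta)$ tends to the least energy of a probability measure on $J$ for the kernel $\ln|(x+x')/(x-x')|$, the Green function of the right half-plane. As usual, one bound follows by truncating the kernel, and the other from Jensen's inequality with the minimizing density.

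For $J=[a,b]$, consider $\mathrm{Re}\int_0^\omega d\omega/R$, extended by conjugation to the right half-plane. It is bounded, vanishes on the imaginary axis, equals $\mathbf K/b$ on $J$ and is harmonic elsewhere. It is thus the Green potential of the density $1/(\pi|R|)$ on $J$, whose mass is $\mathbf K'/(\pi b)$. The least energy is therefore $\pi\mathbf K/\mathbf K'$. This is the constant of Zolotarev's approximation problem, which also governs the singular values of Cauchy matrices [14]. Since $\chi(a)/\chi(b)\to k$ as $\gamma\to1$ and $\Lambda\to\infty$, the first line of (4) follows from (19).

If $T=1$, both intervals in (19) start at $0$, and rescaling them to $[0,1]$ costs a factor $e^{O(n)}$. With $x_j=e^{-t_j}$,
$$Z_n=\int_{\mathbb R_+^n}\exp\Big[-\sum_{j\ne m}v(t_j-t_m)-\beta\sum_jt_j\Big]d^nt,\qquad v(t)=\ln\coth\frac{|t|}2=\sum_{m\ {\rm odd}}\frac2m\,e^{-m|t|}.$$
This is a gas with short-range repulsion that spreads over a length $\sqrt n$. The same mechanism produces the power $3/2$ in the matrix models of [15].

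Put $V=\int v\,dt=\pi^2/2$, $\mu=2\sqrt{V\beta n}$ and $\eta(t)=(\mu-\beta t)_+/(2V)$. Then
$$\int_0^\infty\eta\,dt=n,\qquad V\int_0^\infty\eta^2dt=\beta\int_0^\infty t\,\eta\,dt=\frac{n\mu}3 .$$
Apply Jensen's inequality with independent $t_j\ge0$ of density $\eta/n$. Their entropy is nonnegative for large $n$, and $\int\eta\,(v*\eta)\le V\int\eta^2$. Hence $\ln Z_n\ge-2n\mu/3$.

For the converse, replace $v$ by a partial sum $v_0\le v$ of its series, which is bounded and positive definite. Replace $\beta$ by some $\beta_0<\beta$. Define $V_0,\mu_0,\eta_0$ accordingly, with $\eta_0$ now supported on $t\ge-\ln n$.

Convolution with $v_0$ multiplies affine functions by $V_0$, and $v_0\le Ce^{-|t|}$. Thus $2(v_0*\eta_0)(t)\ge\mu_0-\beta_0t-O(1)$ for $t\ge0$. Positive definiteness gives
$$\sum_{j,m}v_0(t_j-t_m)\ge2\sum_j(v_0*\eta_0)(t_j)-V_0\int\eta_0^2\,dt\ge\frac{2n\mu_0}3-\beta_0\sum_jt_j-O(n\ln n).$$
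The diagonal terms contribute $O(n)$, and the remaining factor $\exp[-(\beta-\beta_0)\sum_jt_j]$ integrates to $e^{O(n)}$. Letting $V_0\to V$ and $\beta_0\to\beta$, we obtain
$$\ln Z_n\sim-\frac{2\pi}3\sqrt{2\beta}\;n^{3/2}.$$
Taking $\gamma\to1$ in (19) gives the second line of (4) and completes the proof of the Theorem.

To summarize, both tails of the resonance count for the kernel (1) are governed by elliptic integrals of the single modulus $1-T$. The other channels, which do affect the number variance, drop out at leading order. A long gap costs less than in a closed system because a finite fraction of the expelled resonances climb its walls. A cluster costs $n^2$ instead of $n^2\ln n$, and only $n^{3/2}$ at perfect coupling. The estimates are not uniform in the number of channels. We have not treated counts proportional to $L$, or systems with preserved time-reversal invariance.

---

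[1] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] Y. V. Fyodorov and D. V. Savin, *Random matrix theory for chaotic wave scattering and transport*, arXiv:2606.10957.

[3] Y. V. Fyodorov, M. Titov and H.-J. Sommers, Phys. Rev. E **58**, R1195 (1998).

[4] Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. **83**, 65 (1999).

[5] F. J. Dyson, J. Math. Phys. **3**, 157 (1962).

[6] H. Widom, J. Approx. Theory **77**, 51 (1994).

[7] D. Holcomb and B. Valkó, Ann. Inst. H. Poincaré Probab. Stat. **53**, 1181 (2017).

[8] T. Bothner and A. Little, *The complex elliptic Ginibre ensemble at weak non-Hermiticity: bulk spacing distributions*, arXiv:2212.00525.

[9] K. Adhikari and N. K. Reddy, Int. Math. Res. Not. **2017**, 6694; C. Charlier, *Hole probabilities and balayage of measures for planar Coulomb gases*, arXiv:2311.15285.

[10] C. Poli, G. A. Luna-Acosta and H.-J. Stöckmann, Phys. Rev. Lett. **108**, 174101 (2012).

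[11] A. Soshnikov, Russian Math. Surveys **55**, 923 (2000).

[12] U. Cegrell, S. Kołodziej and N. Levenberg, Math. Scand. **83**, 265 (1998).

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013), Sec. 7.8.

[14] B. Beckermann and A. Townsend, SIAM J. Matrix Anal. Appl. **38**, 1227 (2017).

[15] C. P. Herzog, I. R. Klebanov, S. S. Pufu and T. Tesileanu, Phys. Rev. D **83**, 046001 (2011); M. Mariño and P. Putrov, J. Stat. Mech. P03001 (2012).
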